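# An elementary proof of the convergence rate of sparse grid least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Bohn proved that least-squares regression on piecewise linear sparse grids is stable under logarithmic oversampling, and he derived its convergence rate for functions of mixed smoothness. His argument combines the matrix Chernoff inequality with the Riesz property of prewavelets and a computation of their pointwise size.

We give a short, self-contained proof that needs none of these tools. Stability follows from the power series of the matrix exponential and the convexity of a squared norm. Its application to sparse grids requires only an inequality for multilinear functions on a box. We obtain the full result under a weaker sampling condition.

## 1 Introduction

In function regression, an unknown function $g$ on $\Omega\subset\mathbb{R}^m$ is to be recovered from $n$ randomly placed and possibly noisy values. On the unit cube, a popular method is to fit these values by least squares in the sparse grid space of level $k$, whose dimension $N_k$ is only of order $2^kk^{m-1}$.

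The main result of Bohn [3, corollary 1] states that this method is stable with probability at least $1-2n^{-\theta}$ if $N_k$ is below an explicit multiple of $n/\log n$. It also states that, for $g$ of mixed smoothness $0<s\le2$, the truncated solution has expected squared error

$$\mathcal{O}\left(2^{-2sk}k^{m-1}+n^{-\theta}+\frac{2^kk^{m-1}}{n}\right).$$

To prove this, Bohn extends the analysis of Cohen, Davenport and Leviatan [4] to non-orthonormal bases. He then evaluates sums of squared prewavelets, relates them to $N_k$ by counting identities, and invokes the Riesz property of the prewavelets and a known approximation estimate. The later extension to higher-order periodic wavelets in [11] also works with Riesz bounds.

The deepest ingredient in [3, 4] is the matrix Chernoff inequality, which remains the standard tool for such stability results, see [1, 5, 7]. Its usual proofs rest on the Golden–Thompson inequality [2, 13] or on Lieb's concavity theorem [15]. Other routes to matrix concentration use exchangeable pairs and a mean value trace inequality [12], or symmetrization and a matrix Khintchine inequality [16].

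We simplify the proof in two places. First, we replace matrix concentration theory by a direct argument. The exponential of a negative multiple of the Gram matrix is an average of products of contractions, and the mean square of such a product shrinks whenever a sample point occurs in it for the first time. Second, we bound the pointwise size of each orthogonal increment of the sparse grid by its dimension and add up. This removes the prewavelet calculations, the counting identities and the Riesz property. We also prove the approximation estimate, so that only textbook facts are used.

Several ingredients are borrowed. The contraction step comes from the analysis of the randomized Kaczmarz method by Strohmer and Vershynin [14]; see [9] for general products of independent matrices. Writing an exponential as a Poisson average is Jensen's uniformization [10], and Poisson resampling is used for another purpose in Tropp's comparison theorem for smallest eigenvalues [17]. We are not aware of an earlier proof of a lower tail bound by this combination, although the bound itself also follows from [15]. The quantity $K$ below, its independence of the basis, and the passage from stability to the expected error are taken from [4]. That only the smallest eigenvalue matters is well known, see [1]. Approximation by orthogonal tensor product increments is classical, see [6, 8].

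Section 2 describes the regression problem and section 3 the sparse grid spaces. Section 4 contains the analysis, first for arbitrary spaces and then for sparse grids. Section 5 closes with some remarks.

## 2 Least-squares regression

Let $\rho$ be a probability measure on $\Omega$, and let $g$ be measurable with $|g|\le r$ almost everywhere. We write $\|\cdot\|$ for the norm of $L_{2,\rho}(\Omega)$. The data are $x_i=g(\mathbf{t}_i)+\varepsilon_i$ for $i=1,\dots,n$, where $n\ge2$. The pairs $(\mathbf{t}_i,\varepsilon_i)$ are independent copies of a pair $(\mathbf{t},\varepsilon)$ such that $\mathbf{t}$ has law $\rho$ and

$$\mathbb{E}[\varepsilon\mid\mathbf{t}]=0,\qquad \mathbb{E}[\varepsilon^2\mid\mathbf{t}]\le\sigma^2. \tag{1}$$

Let $V_k$ be an $N_k$-dimensional space of functions on which $\|\cdot\|$ is a norm. The least-squares solution is

$$f:=\operatorname*{arg\,min}_{h\in V_k}\frac1n\sum_{i=1}^n\big(h(\mathbf{t}_i)-x_i\big)^2, \tag{2}$$

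with $f:=0$ if the minimizer is not unique. Its truncation is $\tau_r(f):=\max(-r,\min(f,r))$.

Problem (2) does not involve a basis. Whichever basis is used for computing, we may therefore use an orthonormal one for the analysis. Collect its elements in a vector $\psi=(\psi_1,\dots,\psi_{N_k})^T$. Then $\alpha^T\psi$ is a minimizer if and only if

$$G\alpha=\frac1n\sum_{i=1}^nx_i\psi(\mathbf{t}_i),\qquad\text{where}\quad G:=\frac1n\sum_{i=1}^n\psi(\mathbf{t}_i)\psi(\mathbf{t}_i)^T. \tag{3}$$

Following [4], we put

$$K(V_k):=\sup_{\mathbf{t}\in\Omega}\|\psi(\mathbf{t})\|_{\ell_2}^2=\sup_{\mathbf{t}\in\Omega}\ \max_{0\ne h\in V_k}\frac{h(\mathbf{t})^2}{\|h\|^2}. \tag{4}$$

The two expressions agree by the Cauchy–Schwarz inequality. Integrating $\|\psi\|_{\ell_2}^2$ shows that $K(V_k)\ge N_k$. Joining orthonormal bases shows that

$$K(V\oplus W)\le K(V)+K(W)\qquad\text{if }V\perp W. \tag{5}$$

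## 3 Full grids and sparse grids

Whenever we deal with grids, $\rho$ is the Lebesgue measure on $\Omega=[0,1]^m$. For $l\in\mathbb{N}_0$, let $U_l$ be the space of continuous, piecewise linear functions on the uniform mesh of width $2^{-l-1}$ in $[0,1]$. For $\mathbf{l}\in\mathbb{N}_0^m$, we write $|\mathbf{l}|=l_1+\dots+l_m$ and define the full grid space $U_{\mathbf{l}}:=U_{l_1}\otimes\dots\otimes U_{l_m}$. The sparse grid space of level $k\ge1$ is

$$\mathcal{V}_k^{\mathrm{sparse}}:=\sum_{|\mathbf{l}|<k}U_{\mathbf{l}}. \tag{6}$$

This is the space used in [3]. There, the univariate prewavelets of levels $0,\dots,l+1$ form a basis of our $U_l$, and their products are included for all level vectors $\mathbf{j}$ with $\sum_i\max(j_i-1,0)<k$. Merging levels $0$ and $1$ by setting $l_i=\max(j_i-1,0)$ gives (6). To compare hypotheses later, we note that the prewavelets of level $0$ are $1$ and $t$. Thus $t_1\cdots t_m$ is one of the basis functions in [3].

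Let $W_0:=U_0$, and for $l\ge1$ let $W_l$ be the orthogonal complement of $U_{l-1}$ in $U_l$. These spaces have dimension $3$ and $2^l$, respectively. Since the union of the $U_l$ is dense in $L_2(0,1)$, the increments $W_{\mathbf{l}}:=W_{l_1}\otimes\dots\otimes W_{l_m}$ decompose $L_2(\Omega)$ orthogonally, and

$$\mathcal{V}_k^{\mathrm{sparse}}=\bigoplus_{|\mathbf{l}|<k}W_{\mathbf{l}},\qquad 2^{|\mathbf{l}|}\le\dim W_{\mathbf{l}}\le3^m2^{|\mathbf{l}|}. \tag{7}$$

There are $\binom{j+m-1}{m-1}$ indices with $|\mathbf{l}|=j$. Hence

$$\dim\mathcal{V}_k^{\mathrm{sparse}}\sim2^kk^{m-1}, \tag{8}$$

where $\sim$ denotes two-sided bounds with constants independent of $k$ and $n$.

Finally, the Bessel-potential space $H^s_{\mathrm{mix}}(\mathbb{R}^m)$ has squared norm $\int\prod_j(1+\xi_j^2)^s|\hat u(\xi)|^2\,d\xi$, where $\hat u$ is the unitary Fourier transform. It is the Hilbert tensor product of $m$ copies of $H^s(\mathbb{R})$. The space $H^s_{\mathrm{mix}}(\Omega)$ consists of the restrictions to $\Omega$, normed by the infimum over all extensions.

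## 4 Error analysis

We first show that stability and accuracy are controlled by $K(V_k)$. Afterwards, we estimate this quantity and the best approximation error for sparse grids.

### 4.1 Well-posedness and error decay

We write $\preceq$ for the semidefinite order and $\|A\|_F^2=\operatorname{tr}(A^TA)$. The following estimate takes the place of the matrix Chernoff inequality.

**Theorem 1 (Smallest eigenvalue).** *Let $u_1,\dots,u_n$ be independent random vectors in $\mathbb{R}^N$ with $\mathbb{E}[u_iu_i^T]=I$ and $\|u_i\|_{\ell_2}^2\le K$. Then $G=\frac1n\sum_iu_iu_i^T$ satisfies*

$$\mathbb{P}\left[\lambda_{\min}(G)\le\tfrac9{25}\right]\le Ne^{-n/(9K)}.$$

*Proof.* Put $X_i:=u_iu_i^T/K$ and $T_i:=I-\frac12X_i$. Since $X_i^2\preceq X_i$, we have $T_i^2\preceq I-\frac34X_i$, and therefore

$$T_i^2\preceq I,\qquad \mathbb{E}[T_i^2]\preceq qI\quad\text{with}\quad q:=1-\frac3{4K}. \tag{9}$$

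For a word $w=(i_1,\dots,i_L)$ in the letters $1,\dots,n$, let $T_w:=T_{i_L}\cdots T_{i_1}$, and let $D(w)$ be the number of distinct letters in $w$. Then

$$\mathbb{E}\|T_w\|_F^2\le Nq^{D(w)}. \tag{10}$$

Indeed, the empty word gives $\|I\|_F^2=N$. Appending a letter $i$ to $w$ gives $\|T_iT_w\|_F^2=\operatorname{tr}(T_w^TT_i^2T_w)$, which by (9) never exceeds $\|T_w\|_F^2$. If $i$ does not occur in $w$, then $T_i$ is independent of $T_w$, and (9) bounds the expectation by $q\,\mathbb{E}\|T_w\|_F^2$. So (10) follows by induction.

Give each of the $n^L$ words of length $L\ge0$ the weight $p_w:=e^{-n}/L!$. These weights sum to one, and the exponential series yields

$$\sum_wp_wT_w=e^{-n}\sum_{L\ge0}\frac{(T_1+\dots+T_n)^L}{L!}=\exp\left(-\frac{nG}{2K}\right). \tag{11}$$

The words in which the letters occur $\mu_1,\dots,\mu_n$ times have total weight $\prod_ie^{-1}/\mu_i!$. Under the distribution $p$, the letters are thus present independently, each with probability $1-e^{-1}$. Using (11), the convexity of $\|\cdot\|_F^2$ and (10), we get

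$$\mathbb{E}\,e^{-n\lambda_{\min}(G)/K}\le\mathbb{E}\Big\|\sum_wp_wT_w\Big\|_F^2\le N\sum_wp_wq^{D(w)}=N\left(1-\frac{3(1-e^{-1})}{4K}\right)^n.$$

The assertion follows from Markov's inequality and $1-y\le e^{-y}$, because $\frac34(1-e^{-1})-\frac9{25}=0.114\ldots>\frac19$. □

**Theorem 2 (Well-posedness).** *Let $\theta>0$ and*

$$K(V_k)\le\frac{n}{9(1+\theta)\log n}. \tag{12}$$

*Then the event $\mathcal{A}:=\{\lambda_{\min}(G)>9/25\}$ has probability at least $1-n^{-\theta}$. On this event, (2) has a unique minimizer and*

$$\|f\|\le\frac53\cdot\frac{\|\mathbf{x}\|_{\ell_2}}{\sqrt n},\qquad\mathbf{x}:=(x_1,\dots,x_n)^T. \tag{13}$$

*Proof.* By (12), we have $N_k\le K(V_k)\le n$. Theorem 1 with $u_i=\psi(\mathbf{t}_i)$ gives $\mathbb{P}[\mathcal{A}^c]\le N_kn^{-1-\theta}\le n^{-\theta}$. On $\mathcal{A}$, the system (3) has a unique solution $\alpha$, and

$$\frac9{25}\|f\|^2\le\alpha^TG\alpha=\frac1n\sum_{i=1}^nf(\mathbf{t}_i)^2\le\frac1n\|\mathbf{x}\|_{\ell_2}^2.$$

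The last inequality holds because $(f(\mathbf{t}_i))_{i=1}^n$ is an orthogonal projection of $\mathbf{x}$. □

The error estimate now follows as in [4], except that we treat the residual and the noise together.

**Theorem 3 (Expected regression error).** *Under condition (12),*

$$\mathbb{E}\|\tau_r(f)-g\|^2\le\left(1+\frac{8K(V_k)}n\right)\inf_{h\in V_k}\|g-h\|^2+4r^2n^{-\theta}+8\sigma^2\frac{N_k}n. \tag{14}$$

*Proof.* Write $g=\beta^T\psi+d$ with $d\perp V_k$, so that $\|d\|^2$ is the infimum in (14). The system (3) becomes

$$G(\alpha-\beta)=z:=\frac1n\sum_{i=1}^n\big(d(\mathbf{t}_i)+\varepsilon_i\big)\psi(\mathbf{t}_i).$$

The summands are independent, and they are centered because of $d\perp V_k$ and (1). Using (1) again, we find

$$\mathbb{E}\|z\|_{\ell_2}^2=\frac1n\mathbb{E}\left[\big(d(\mathbf{t})^2+\varepsilon^2\big)\|\psi(\mathbf{t})\|_{\ell_2}^2\right]\le\frac{K(V_k)\|d\|^2+\sigma^2N_k}{n}.$$

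Since $|g|\le r$ and $(25/9)^2<8$, we have on $\mathcal{A}$

$$\|\tau_r(f)-g\|^2\le\|f-g\|^2=\|d\|^2+\|G^{-1}z\|_{\ell_2}^2\le\|d\|^2+8\|z\|_{\ell_2}^2.$$

On $\mathcal{A}^c$, the left-hand side is at most $4r^2$. Taking expectations gives (14). □

These statements contain the results of [3] for an arbitrary basis $\nu_1,\dots,\nu_{N_k}$. With the mass matrix $M=(\langle\nu_i,\nu_j\rangle)_{i,j}$ and $S:=\sup_{\mathbf{t}}\sum_j\nu_j(\mathbf{t})^2$, the hypothesis there is

$$\frac{S}{\lambda_{\min}(M)}\le\frac{c\,n}{(1+\theta)\log n},\qquad c:=\tfrac32\log\tfrac32-\tfrac12=0.108\ldots<\tfrac19. \tag{15}$$

Every $h=\sum_ja_j\nu_j$ satisfies $h(\mathbf{t})^2\le S\|a\|_{\ell_2}^2\le S\|h\|^2/\lambda_{\min}(M)$, so $K(V_k)\le S/\lambda_{\min}(M)$. Thus (15) implies (12), and it bounds $8K(V_k)/n$ by $8c/((1+\theta)\log n)$. Consequently, (13) and (14) give theorems 2 and 3 of [3], with the condition number of $M$ replaced by $1$ and with no numerical constant increased.

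### 4.2 Application to sparse grids

We need two standard estimates for a single increment. Let $Q_{\mathbf{l}}$ be the orthogonal projection onto $W_{\mathbf{l}}$.

**Lemma 1.** *For $\mathbf{l}\in\mathbb{N}_0^m$, $0<s\le2$ and $g\in H^s_{\mathrm{mix}}(\Omega)$, we have*

$$K(W_{\mathbf{l}})\le8^m\dim W_{\mathbf{l}}\qquad\text{and}\qquad\|Q_{\mathbf{l}}g\|\le2^m2^{-s|\mathbf{l}|}\|g\|_{H^s_{\mathrm{mix}}}.$$

*Proof.* On an interval of length $\eta$ with local coordinate $y\in[-1,1]$, the affine functions have the orthonormal basis $\sqrt{1/\eta}$, $\sqrt{3/\eta}\,y$. Its squares sum to at most $4/\eta$. Taking products, we see that a multilinear function $h$ on a box $R$ satisfies

$$\max_R h^2\le\frac{4^m}{\operatorname{vol}(R)}\int_Rh^2.$$

Every $h\in W_{\mathbf{l}}$ is multilinear on the cells of a grid with cell volume $2^{-|\mathbf{l}|-m}$. Hence $K(W_{\mathbf{l}})\le8^m2^{|\mathbf{l}|}$ by (4), and (7) gives the first assertion.

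For the second, let $u\in H^s(\mathbb{R})$, $l\ge1$ and $\eta=2^{-l}$. Split $u=u_1+u_2$, where $u_1$ contains the frequencies $|\xi|\le1/\eta$. By Plancherel's theorem,

$$\|u_1''\|\le\eta^{s-2}\|u\|_{H^s},\qquad\|u_2\|\le\eta^s\|u\|_{H^s}.$$

Let $v\in U_{l-1}$ interpolate $u_1$ at the mesh points. Both $u_1-v$ and its derivative have a zero in each cell, so two applications of Poincaré's inequality give $\|u_1-v\|\le\eta^2\|u_1''\|$ on $[0,1]$. Since $Q_lv=0$, we obtain

$$\|Q_lu\|\le\|u-v\|\le2\cdot2^{-sl}\|u\|_{H^s}.$$

Thus $Q_l:H^s(\mathbb{R})\to L_2(0,1)$ has norm at most $2\cdot2^{-sl}$, which is trivially true for $l=0$ as well. Now $Q_{\mathbf{l}}=Q_{l_1}\otimes\dots\otimes Q_{l_m}$, and norms of Hilbert space operators multiply under tensor products. We apply this to the extensions of $g$ and take the infimum. □

Both estimates can be summed over the levels.

**Theorem 4.** *For $V_k=\mathcal{V}_k^{\mathrm{sparse}}$, $0<s\le2$ and $g\in H^s_{\mathrm{mix}}(\Omega)$, we have*

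$$K(V_k)\le8^mN_k\qquad\text{and}\qquad\inf_{h\in V_k}\|g-h\|^2\le C_{m,s}\,2^{-2sk}k^{m-1}\|g\|_{H^s_{\mathrm{mix}}}^2.$$

*Proof.* The first bound follows from (5), (7) and lemma 1. For the second, orthogonality and lemma 1 give

$$\inf_{h\in V_k}\|g-h\|^2=\sum_{|\mathbf{l}|\ge k}\|Q_{\mathbf{l}}g\|^2\le4^m\|g\|_{H^s_{\mathrm{mix}}}^2\sum_{i\ge0}(k+i+1)^{m-1}2^{-2s(k+i)}.$$

As $k+i+1\le k(i+2)$, we can take $C_{m,s}=4^m\sum_{i\ge0}(i+2)^{m-1}2^{-2si}$. □

We arrive at the main result.

**Corollary 1 (Regression error for sparse grids).** *Let $V_k=\mathcal{V}_k^{\mathrm{sparse}}$, let $g\in H^s_{\mathrm{mix}}(\Omega)$ with $0<s\le2$, and let $\theta>0$. Assume that*

$$8^mN_k\le\frac{n}{9(1+\theta)\log n}. \tag{16}$$

*This holds in particular under the hypothesis of [3], namely*

$$\left(\frac{72}{25}\right)^m(N_k+1)\le c\,\frac{\lambda_{\min}(M)}{1+\theta}\cdot\frac n{\log n}, \tag{17}$$

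*where $M$ is the prewavelet mass matrix and $c$ is as in (15). Then, with probability at least $1-n^{-\theta}$, problem (2) has a unique solution and (13) holds. Moreover,*

$$\begin{aligned}\mathbb{E}\|\tau_r(f)-g\|^2&\le3C_{m,s}\|g\|_{H^s_{\mathrm{mix}}}^2\,2^{-2sk}k^{m-1}+4r^2n^{-\theta}+8\sigma^2\frac{N_k}n\\&\le C\left(2^{-2sk}k^{m-1}+n^{-\theta}+\sigma^2\frac{2^kk^{m-1}}n\right),\end{aligned} \tag{18}$$

*where $C$ depends only on $m$, $s$, $r$ and $\|g\|_{H^s_{\mathrm{mix}}}$.*

*Proof.* One diagonal entry of $M$ is $\|t_1\cdots t_m\|^2=3^{-m}$, so $\lambda_{\min}(M)\le3^{-m}$. Since $3\cdot\frac{72}{25}>8$ and $c<\frac19$, condition (17) implies (16). By theorem 4, condition (16) implies (12), so theorems 2 and 3 apply. To obtain (18) from (14), we use theorem 4, relation (8) and $1+8K(V_k)/n\le1+8/(9\log2)<3$. □

The truncation level $r$ is a fixed part of the model. It enters the constant of [3] in the same way, through the term $8r^2n^{-\theta}$ in theorem 3 of that paper.

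It remains to choose the level. As in [3], optimality of a coupling refers to the order of the upper bound (18).

**Corollary 2 (Optimal coupling and convergence rate).** *Under the assumptions of corollary 1, the following holds as $n\to\infty$.*

1. *If $\sigma^2>0$ and $\theta\ge\frac{2s}{2s+1}$, the coupling $N_k\sim n^{\frac1{2s+1}}(\log n)^{m-1}$ is optimal and gives*
$$\mathbb{E}\|\tau_r(f)-g\|^2=\mathcal{O}\left(n^{-\frac{2s}{2s+1}}(\log n)^{m-1}\right).$$
2. *If $\sigma^2=0$ and $\theta\ge2s$, the coupling $N_k\sim n/\log n$ is optimal and gives*
$$\mathbb{E}\|\tau_r(f)-g\|^2=\mathcal{O}\left(n^{-2s}(\log n)^{(2s+1)m-1}\right).$$

*Proof.* By (8), both couplings imply $k\sim\log n$. Hence $2^k\sim n^{1/(2s+1)}$ in the first case and $2^k\sim n/(\log n)^m$ in the second. Substitution into (18) gives the rates.

In the first case, $2^{-2sk}+2^k/n\ge n^{-2s/(2s+1)}$ for every $k$. Thus no level $k\ge\log_2(n)/(4s+2)$ gives a better order, while smaller levels lose a power of $n$ in the term $2^{-2sk}$. In the second case, the bound (18) decreases in $k$ for large $k$. By (8), the largest level allowed by (16) has $N_k\sim n/\log n$. □

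## 5 Conclusion

We have recovered the stability result, the error bound and both convergence rates of [3] by elementary means. The probabilistic part rests on the word estimate (10) and the expansion (11). The oversampling condition for sparse grids comes from adding the inequalities $K(W_{\mathbf{l}})\le8^m\dim W_{\mathbf{l}}$. Since the estimator is unchanged, we refer to [3] for numerical experiments.

The bounds hold whichever basis is used to solve (2), including the hierarchical hat basis. A Riesz basis helps with the conditioning of the linear system, but it is not needed for (13) or (18). Theorem 1 gives no information on the largest eigenvalue of $G$, which these results do not require. It would be interesting to know whether the upper tail has an equally direct proof.
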